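\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\emb}{\sqsubseteq}

\title{An Elementary Proof that Safety is Decidable\\
for Monadic Multithreaded Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monadic TDL program consists of threads that generate names, exchange them,
and start other threads, each thread storing at most one name. Delzanno proved
that safety is decidable for these programs when the bad configurations form a
finitely described upward closed set.

We give a short proof of this theorem that relies on no other result. It shows
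that some number is not the length of any shortest run to a bad configuration,
and that such a number can be found by running the program on small
configurations. This number bounds all shortest runs. The proof needs no
translation into another model, no computation of predecessors, and neither
Dickson's nor Higman's lemma.
\end{abstract}

\section{Introduction}

Thread identifiers, private channels and nonces are commonly modelled as
\emph{pure names}: values that a program can create, copy and test for
equality, but cannot otherwise inspect \cite{Gor01}. Delzanno's Thread
Definition Language (TDL) \cite{Del07} adds such names to communicating
finite-state machines. Neither the number of threads nor the number of names in
a run is bounded.

\paragraph{The Problem}
The safety problem asks whether a program can reach a configuration containing
one of finitely many forbidden groups of threads. It is undecidable for TDL in
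general. Theorem~3 of \cite{Del07}, the decidability result of that paper,
states that it is decidable for \emph{monadic} programs, whose threads have at
most one local variable. This is the theorem we prove again.

\paragraph{Proofs by Backward Reachability}
Delzanno translates programs into multiset rewriting with arithmetic
constraints. He then applies a symbolic backward analysis, whose correctness and
termination are established in \cite{Del05}.

The simplest later route we know is a translation into $\nu$-Petri nets,
followed by the coverability proof of Rosa-Velardo and de Frutos-Escrig
\cite[Section~5]{RF10}. That proof has four parts:
\begin{enumerate}
\item steps are monotone for an embedding order;
\item this order is a well-quasi-order, a consequence of Dickson's and
Higman's lemmas;
\item the minimal predecessors of an upward closed set can be computed;
\item the general backward algorithm for well-structured systems
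\cite{ACJT96,FS01} therefore applies.
\end{enumerate}

\paragraph{Our Contribution}
We work on the program itself and study a single function, the distance
$\delta(G)$ from a configuration $G$ to the bad set. We keep part~1. For part~2
we give a direct induction, starting from the fact that a sequence of natural
numbers has a non-decreasing subsequence. The translation and parts~3 and~4
disappear. They are replaced by the observation that $n$ steps move at most
$2n$ threads, so that one can find out by trial whether $\delta$ takes the
value $n$. The first value that $\delta$ omits bounds all its finite values.

The algorithm thus only executes rules forwards on concrete configurations. It
never has to represent a set of predecessors or detect a fixpoint. The gain is
in the proof, and we claim no gain in efficiency. The individual ideas have
antecedents, which are credited in Section~\ref{sec:related}.

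\paragraph{Plan of the Paper}
Section~\ref{sec:tdl} recalls the language. Section~\ref{sec:verif} states and
proves the theorem. Section~\ref{sec:related} discusses earlier work.

\section{Monadic Thread Definition Language}\label{sec:tdl}

\paragraph{Terminology}
Fix a countably infinite set $\calN$ of \emph{names} and a finite set
$C\subseteq\calN$ of \emph{constants}, among which we count the default value
$\bot$. Every thread has one variable, written $x$. (A thread without variables
is given a dummy one that stays equal to $\bot$.) An \emph{expression} is $x$
or a constant. A \emph{guard} is a conjunction of equalities and disequalities
between expressions.

\begin{definition}
A \emph{monadic program} has a finite set $Q$ of control locations, namely
those of all its thread definitions, and finitely many rules of the following
forms. Here $s,s',t\in Q$, $\gamma$ is a guard, and $e,f$ are expressions.
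\begin{itemize}
\item \emph{Internal move:} $s\to s'\;[\gamma,\ x:=e]$.
\item \emph{Name generation:} $s\to s'\;[x:=\mathit{new}]$.
\item \emph{Thread creation:} $s\to s'\;[\mathit{run}\ t\ \mathit{with}\ e]$.
\item \emph{Sending:} $s\xrightarrow{f!m}s'\;[\gamma,\ x:=e]$, where $m$ is
empty or $\tuple{x}$.
\item \emph{Reception:} $s\xrightarrow{f?m}s'\;[\gamma,\ x:=e]$, where $m$ is
empty or $\tuple{y}$. In the second case $\gamma$ and $e$ may also use the
received name $y$.
\end{itemize}
\end{definition}

\subsection{Operational Semantics}

A \emph{thread} is a pair $\tuple{q,a}\in Q\times\calN$ of a location and a
value of $x$. A \emph{configuration} $G$ is a finite multiset of threads
together with a finite set of \emph{used} names. We write $G(q,a)$ for the
number of threads $\tuple{q,a}$ in $G$, and $V(G)$ for the set consisting of
the constants and the names held by threads of $G$. All names in $V(G)$ are
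used.

In a step $G\Rightarrow G'$, either one thread fires a rule of one of the first
three forms, or two distinct threads fire a sending and a reception together.
Each of these threads evaluates the expressions of its own rule, must satisfy
the guard, moves from $s$ to $s'$, and performs the assignment. Name generation
picks any unused name, which then becomes used. Thread creation adds a thread
at $t$ holding the value of $e$. In a communication the two channel expressions
$f$ must have the same value and the two messages the same length, and $y$
denotes the name sent. All other threads are unchanged.

The \emph{initial configurations} have $C$ as their set of used names, and all
their threads hold $\bot$. They are specified by giving, for each location,
either the number of threads that start there or the symbol $*$, meaning any
number. This covers a single initial configuration as well as arbitrarily many
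initial threads.

\begin{example}\label{ex:nonce}
In the following program, where $c$ is a constant, any number of senders start
at $s$ and any number of receivers start at $r$:
\[
s\to t\;[x:=\mathit{new}],\qquad
t\xrightarrow{c!\tuple{x}}u,\qquad
r\xrightarrow{c?\tuple{y}}v\;[x:=y].
\]
A natural safety property is that no two threads at $v$ hold the same name.
\end{example}

\section{Verification of Monadic Programs}\label{sec:verif}

\begin{definition}
We write $H\emb G$ if there is an injection $h:V(H)\to V(G)$ that fixes the
constants and satisfies $H(q,a)\le G(q,h(a))$ for all $q\in Q$ and $a\in V(H)$.
\end{definition}

Thus $G$ contains a renamed copy of the threads of $H$. The relation $\emb$ is
reflexive, transitive and decidable, and it ignores the sets of used names.

The upward closed set of \emph{bad} configurations is given by a finite set
$\calB$ of configurations, called \emph{patterns}:
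\[
U=\{G\mid B\emb G\text{ for some }B\in\calB\}.
\]
Section~\ref{sec:formats} explains how the constraint notation of \cite{Del07}
fits this format. Let $b$ bound the number of threads in each pattern. Let
$\delta(G)$ be the least number of steps in a run from $G$ to $U$, or $\infty$
if there is no such run. This \emph{distance} is defined for all
configurations, reachable or not.

\subsection{Adding and Deleting Threads}

\begin{lemma}\label{lem:add}
If $H\emb G$, then $\delta(G)\le\delta(H)$.
\end{lemma}

\begin{proof}
Since $U$ is upward closed, it suffices to match each step $H\Rightarrow H'$ by
a step $G\Rightarrow G'$ with $H'\emb G'$. Pair the threads $\tuple{q,a}$ of
$H$ with distinct threads $\tuple{q,h(a)}$ of $G$, and let the partners of the
moving threads fire the same rules. As $h$ is injective and fixes the
constants, guards and channel comparisons have the same outcome on both sides.
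Where $H$ copies a name $a$, $G$ copies $h(a)$. If $H$ generates a name $a$,
let $G$ generate any unused name $a'$ and put $h(a)=a'$. This keeps $h$
injective, because $a\notin V(H)$ and $a'\notin V(G)$. In every case the
restriction of $h$ to $V(H')$ shows that $H'\emb G'$.
\end{proof}

\begin{lemma}\label{lem:delete}
If $\delta(G)=n<\infty$, then deleting threads from $G$ yields a configuration
$H$ with at most $b+2n$ threads and $\delta(H)=n$.
\end{lemma}

\begin{proof}
Follow the individual threads along a run of $n$ steps from $G$ to $U$. Mark
those that move, at most $2n$, and those that form a copy of a pattern at the
end, at most $b$. Delete the unmarked threads of $G$ throughout the run. What
remains is a run of $n$ steps to $U$ from some $H\emb G$ with at most $b+2n$
threads. So $\delta(H)\le n$, and Lemma~\ref{lem:add} gives $\delta(H)\ge n$.
\end{proof}

\subsection{Configurations as Tables}

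A \emph{$d$-table} is a finite multiset of vectors in $\Nat^d$, called its
\emph{rows}. We write $A\le T$ if the rows of $A$ can be sent to distinct rows
of $T$, counted with multiplicity, so that no entry decreases. This relation is
transitive.

The table of a configuration $G$ has a row for each name $a\in V(G)$. It has a
column for each $q\in Q$, with entry $G(q,a)$, and a column for each $c\in C$,
with entry $1$ if $a=c$ and $0$ otherwise. The latter columns force the row of
a constant to be sent to the row of the same constant. Hence $H\emb G$ holds
exactly when the table of $H$ is below that of $G$. It is here that we need
each thread to hold only one name.

\begin{lemma}\label{lem:tables}
Every infinite sequence of $d$-tables has an infinite non-decreasing
subsequence.
\end{lemma}

\begin{proof}
Natural numbers have this property: repeatedly pick a least term among those
after the previous pick. That settles $d=0$, since a $0$-table is just a number
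of rows. Let $d>0$ and assume the claim for $d-1$.

If every term is below all but finitely many terms, pick the subsequence
greedily. Otherwise there is a term $A$ with $A\not\le T$ for infinitely many
terms $T$, and we keep only these. Choose $m$ greater than the number of rows
of $A$ and than all its entries. Call a row \emph{large} if all its entries are
at least $m$. Each $T$ has fewer than $m$ large rows, since otherwise $A\le T$.
Keep infinitely many terms with the same number $k$ of large rows.

In each $T$, number the large rows from $1$ to $k$. For every other row, choose
a column $i$ whose entry $j$ is less than $m$, erase that entry, and put the
shortened row into a $(d-1)$-table $T_{ij}$. This cuts $T$ into a fixed number
of parts: the $kd$ entries of the large rows and the $dm$ tables $T_{ij}$, some
possibly empty. Pass to a subsequence once for each part, so that all parts
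become non-decreasing.

Now let $T$ precede $T'$. Match their large rows by number, and match their
other rows according to $T_{ij}\le T'_{ij}$. Two rows matched in the second way
had the same entry $j$ erased from the same column $i$. Therefore $T\le T'$.
\end{proof}

\subsection{The Decision Procedure}

\begin{theorem}[{\cite[Theorem~3]{Del07}}]\label{thm:main}
Given a monadic program, a specification of its initial configurations, and an
upward closed set $U$ described by finitely many patterns, it is decidable
whether some initial configuration can reach $U$.
\end{theorem}

\begin{proof}
Say that $n\in\Nat$ is \emph{attained} if $\delta(G)=n$ for some configuration
$G$. By Lemma~\ref{lem:add}, $\delta(G)$ depends only on the threads of $G$, up
to a bijective renaming of the non-constant names.

\emph{We can decide whether $n$ is attained.} For a given $G$, we can test
whether $\delta(G)=n$ by trying all runs of at most $n$ steps. One choice of
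fresh name at each generation is enough, so this search is finite. By
Lemma~\ref{lem:delete} we need only test configurations with at most $b+2n$
threads. We may take their used names to be the constants and $b+2n$ other
fixed names, which leaves finitely many configurations.

\emph{Some $n$ is not attained.} Otherwise choose $G_n$ with $\delta(G_n)=n$
for every $n$. Lemma~\ref{lem:tables}, applied to their tables, gives $i<j$
with $G_i\emb G_j$. Lemma~\ref{lem:add} then gives $j\le i$, a contradiction.

So we can compute the least number $K$ that is not attained. Along a shortest
run to $U$ the distance falls by exactly one at each step, and it cannot pass
through $K$. Hence \emph{every finite distance is less than $K$}.

Finally, let $G^*$ be the initial configuration obtained by reading each $*$ as
$b+2K$. If some initial configuration reaches $U$, then by
Lemma~\ref{lem:delete} so does a part $H$ of it with at most $b+2K$ threads.
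Since $H\emb G^*$, so does $G^*$. It therefore suffices to test whether
$\delta(G^*)<K$.
\end{proof}

\begin{example}
For Example~\ref{ex:nonce}, the patterns are the pairs
$\tuple{v,a},\tuple{v,a}$, of which there are finitely many up to renaming. The
configuration with threads
$\tuple{t,a},\tuple{t,a},\tuple{r,\bot},\tuple{r,\bot}$ has distance $2$. A
name generated during a run is received at most once. So a shortest run to $U$
consists of at most two communications, and $K=3$. An initial configuration
needs four steps to bring two threads to $v$, so the program is safe.
\end{example}

\subsection{Other Descriptions of the Bad Configurations}\label{sec:formats}

The proof is complete. We add three remarks to show that describing $U$ by
patterns loses no generality.

\paragraph{Upward Closed Sets}
Every set that is upward closed for $\emb$ has a finite set of patterns.
Otherwise we could list infinitely many of its members, none above an earlier
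one, against Lemma~\ref{lem:tables}. It also makes no difference to require
that a pattern occur literally, without renaming. Indeed, the set of reachable
configurations is invariant under the permutations of $\calN$ that fix the
constants.

\paragraph{Constraints}
In \cite{Del07} a bad set is written as a finite union of formulas
$q_1(x_1)\mid\dots\mid q_l(x_l):\varphi$. Such a formula asks for $l$ threads
whose values satisfy $\varphi$. TDL names can only be compared by $=$ and
$\ne$, and the latter is written there as a disjunction of two strict
inequalities. To obtain patterns, list the ways of identifying the $x_i$ with
one another and with constants, and keep those that satisfy the formula.

\paragraph{Order of Generation}
The encoding in \cite{Del07} gives the constants fixed values and the generated
names larger values that increase with time. A lone inequality can therefore
say that one name was generated before another. This is a property of runs
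rather than of TDL configurations, but Theorem~\ref{thm:main} decides it too.
After splitting into cases, we have one pattern whose non-constant names
$a_1,\dots,a_r$ must have been generated in that order.

Add one initial thread, a server, which keeps a counter $i\in\{0,\dots,r\}$ in
its control location, starting from $0$. The server repeats three actions. It
generates a name $a$. If $i<r$, it may then increment $i$ and create a thread
$\tuple{\mathit{mark}_i,a}$, at a new location without rules. Last, it sends
$a$ on a new constant channel. Replace each name generation of the original
program by a reception on this channel, and add the threads
$\tuple{\mathit{mark}_i,a_i}$, $1\le i\le r$, to the pattern. The new program
is monadic. The server delivers each name at most once, in order of generation,
and it can mark any $r$ names, but only in that order. So the enlarged pattern
is reachable exactly when the original one is reachable with the required
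order.

\section{Conclusions and Related Work}\label{sec:related}

Decidability of safety for monadic TDL rests on three facts: extra threads
disable no step, a step moves at most two threads, and a configuration is a
table with a fixed number of columns. The first two make it decidable whether a
distance is attained. The first and third show that some distance is not. The
proof computes the bound $K$ but gives no estimate of its size.

\paragraph{Related Work}
Theorem~\ref{thm:main} is due to Delzanno \cite{Del07,Del05}. Coverability has
been proved decidable by well-quasi-orders for constrained multiset rewriting
\cite{AD06}, data nets \cite{LNORW08}, $\nu$-Petri nets \cite{RF10}, and nets
over more general data domains \cite{Las16}. Several of these models let rules
compare ordered data, which TDL does not and which we do not treat. The
complexity for $\nu$-Petri nets is determined in \cite{LS16}. A recent use of
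the reduction to these nets, for threads with one local register and shared
memory, appears in \cite{AANKS26}.

Representing a configuration by one vector per name is standard in this
literature. In particular, \cite{RF10} has our order $\emb$, the monotonicity
behind Lemma~\ref{lem:add}, and the device of fixing names by extra places. The
statement of Lemma~\ref{lem:tables} is a well-known consequence of the lemmas
of Dickson \cite{Dic13} and Higman \cite{Hig52}. Our proof of it adapts the
classical method of decomposing the elements that are not above a given one.
That method is used to bound bad sequences of words in \cite{SS11}, work
extended to multisets of vectors in \cite{Ros17}. Since we need no length
bounds, passing to subsequences takes the place of the ordinal calculations.

Deciding coverability by bounding shortest runs from all configurations at once
goes back to Rackoff \cite{Rac78}, as does the observation that a short run
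needs few tokens. Bozzelli and Ganty \cite{BG11} relate such bounds to the
backward algorithm. Our $K$ is likewise the number of rounds after which an
exact backward analysis finds nothing new. Using a diameter to make bounded
search complete comes from \cite{BCCZ99}, and candidate diameters of
parameterized systems are tested one after another in \cite{SKWZ19}. View
abstraction \cite{AHH13} also inspects only small configurations, but it
computes an abstract fixpoint and needs a separate completeness argument. What
the present paper adds is the combination of these ideas into a proof with no
encoding, abstraction or predecessor construction.

\begin{thebibliography}{99}

\bibitem{AANKS26}
P.~A. Abdulla, M.~F. Atig, A.~R. Nair, K.~Narayan Kumar, and P.~Saivasan.
Parameterized reachability for register machines with data.
arXiv:2610.08009, 2026.

\bibitem{ACJT96}
P.~A. Abdulla, K.~\v{C}er\={a}ns, B.~Jonsson, and Y.-K. Tsay.
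General decidability theorems for infinite-state systems.
In \emph{LICS}, 313--321, 1996.

\bibitem{AD06}
P.~A. Abdulla and G.~Delzanno.
Constrained multiset rewriting. In \emph{AVIS}, 2006.

\bibitem{AHH13}
P.~A. Abdulla, F.~Haziza, and L.~Hol\'{\i}k.
All for the price of few. In \emph{VMCAI}, 2013.

\bibitem{BCCZ99}
A.~Biere, A.~Cimatti, E.~Clarke, and Y.~Zhu.
Symbolic model checking without BDDs. In \emph{TACAS}, 1999.

\bibitem{BG11}
L.~Bozzelli and P.~Ganty.
Complexity analysis of the backward coverability algorithm for VASS.
In \emph{Reachability Problems}, 2011.

\bibitem{Del05}
G.~Delzanno. Constraint multiset rewriting.
Technical Report TR-05-08, DISI, Universit\`a di Genova, 2005.

\bibitem{Del07}
G.~Delzanno.
Constraint-based automatic verification of abstract models of multithreaded
programs. \emph{Theory and Practice of Logic Programming} 7, 2007.
Preprint on arXiv, January 2006.

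\bibitem{Dic13}
L.~E. Dickson.
Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct
prime factors. \emph{American Journal of Mathematics} 35, 413--422, 1913.

\bibitem{FS01}
A.~Finkel and Ph.~Schnoebelen.
Well-structured transition systems everywhere!
\emph{Theoretical Computer Science} 256, 63--92, 2001.

\bibitem{Gor01}
A.~D. Gordon. Notes on nominal calculi for security and mobility.
In \emph{Foundations of Security Analysis and Design}, LNCS 2171, 262--330,
2001.

\bibitem{Hig52}
G.~Higman. Ordering by divisibility in abstract algebras.
\emph{Proceedings of the London Mathematical Society} (3) 2, 326--336, 1952.

\bibitem{Las16}
S.~Lasota.
Decidability border for Petri nets with data: WQO dichotomy conjecture.
In \emph{Petri Nets}, 2016.

\bibitem{LNORW08}
R.~Lazi\'c, T.~Newcomb, J.~Ouaknine, A.~W. Roscoe, and J.~Worrell.
Nets with tokens which carry data. \emph{Fundamenta Informaticae} 88, 2008.

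\bibitem{LS16}
R.~Lazi\'c and S.~Schmitz.
The complexity of coverability in $\nu$-Petri nets. In \emph{LICS}, 2016.

\bibitem{Rac78}
C.~Rackoff.
The covering and boundedness problems for vector addition systems.
\emph{Theoretical Computer Science} 6, 223--231, 1978.

\bibitem{Ros17}
F.~Rosa-Velardo. Ordinal recursive complexity of unordered data nets.
\emph{Information and Computation} 254, 2017.

\bibitem{RF10}
F.~Rosa-Velardo and D.~de Frutos-Escrig.
Decision problems for Petri nets with names. arXiv:1011.3964, 2010.

\bibitem{SS11}
S.~Schmitz and Ph.~Schnoebelen.
Multiply-recursive upper bounds with Higman's lemma. In \emph{ICALP}, 2011.

\bibitem{SKWZ19}
I.~Stoilkovska, I.~Konnov, J.~Widder, and F.~Zuleger.
Verifying safety of synchronous fault-tolerant algorithms by bounded model
checking. In \emph{TACAS}, 2019.

\end{thebibliography}
\end{document}
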